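# Smoothing or Memorizing

Claude

*Autonomous unpublished manuscript*

## The Cost of Learning Single Index Models with Exact Correlational Queries

**Abstract.** Damian, Nichani, Ge and Lee showed that SGD on a smoothed loss learns a Gaussian single index model with information exponent $k$ from $\tilde O(d^{k/2})$ samples. Their matching lower bound assumes that correlational queries are answered with adversarial errors. We prove a lower bound for queries answered exactly on a fixed, adaptively reused training set. Queries are polynomials of bounded degree, and their cost $m$ is the dimension of the span of their partial derivatives. A neuron costs $O(1)$ and its gradient costs $O(d)$. For noisy labels with generative exponent $k$, and $n$ samples in batches of size $B$, every algorithm needs
$$m=\tilde\Omega\big(\min(B,\ d^k/n)\big)$$
on some batch, whatever its running time. The first term is attained by extracting training samples and the second by smoothing along a subspace. For even $k$ this determines the optimal exponent throughout $d^2\le B\ll n\le d^{k-1}$. For odd $k$ it does so outside one window. With large batches the cost first rises with $n$ and then falls, and for even $k$ it peaks at $n=d^{k/2}$.

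## 1 Introduction

Online SGD learns a single index model $\sigma(w^\star\cdot x)$ with information exponent $k\ge3$ from about $d^{k-1}$ Gaussian samples [2]. Damian, Nichani, Ge and Lee [1] reduced this to $d^{k/2}$ by averaging the loss over a continuum of perturbed weights. There are two natural ways to improve their result. One is to use fewer samples. The other, which they propose, is to obtain the effect of smoothing from ordinary gradients by reusing the data.

The correlational statistical query (CSQ) bound of [1] settles neither question. It concerns population averages with adversarial error $\tau$, and becomes a sample bound only through the heuristic $\tau\approx n^{-1/2}$. Sampling error behaves differently: it can be less harmful than adversarial error [4], and it can carry information that a learner exploits [5, 6, 7]. The CSQ bound also treats a smoothed gradient and an ordinary gradient as equally expensive.

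We study a learner that receives the exact value of $\sum_{i\in S}y_if(x_i)$ for batches $S$ and polynomials $f$ of its choice. We charge it the dimension $m$ of the space of partial derivatives of its queries. Our main result, Theorem 1, shows that the answers are asymptotically independent of $w^\star$ until $m$ reaches $\min(B,d^k/n)$, up to logarithms. Theorems 2 and 3 give matching algorithms.

This limits both improvements. Below $d^{k/2}$ samples the learner must pay about $B$, and at essentially that price it can read individual samples out of the batch. Above $d^{k/2}$ samples, every full-batch first-order method on the unsmoothed loss needs $\tilde\Omega(d^{k-1})$ per-sample gradients, as many as plain online SGD.

Section 3 defines the model and Section 4 states the results. Section 5 sketches the argument, and Section 6 discusses tensor PCA, minibatch SGD and what remains open. Full proofs are in the appendices.

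## 2 Related Work

Damian, Pillaud-Vivien, Lee and Bruna [3] introduced the generative exponent and proved SQ and low-degree lower bounds of order $d^{k/2}$. It is the relevant exponent here, because reusing data lets gradient methods beat the information exponent [6, 7]. Chen et al. [8] reach $\tilde O(d^{k/2})$ samples using $\tilde\Theta(d^{(k+1)/2})$ weight perturbations per step. Wei, Damian and Lee [9] emulate smoothing by averaging Langevin dynamics on the empirical loss.

Lower bounds without adversarial errors are known for online SGD [2, 10], for a bounded number of first-order iterations with $n\asymp d$ [11], and for gradient flow with a quadratic link [12]. Others restrict the number of bits of memory [13]. For Gaussian noise arrays, adaptive query bounds are known for matrices [14] and for order-three tensor PCA [15]. These last two are the closest to our work. We know of no earlier tight bound for single index models that allows polynomially many exact, adaptive queries to the same samples.

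Our cost is a graded form of the partial derivative measure of Nisan and Wigderson [20]. The lower bound uses Lindeberg replacement, an inequality of Jayram [21] as applied in [22], and a continuous form of the description length argument from adaptive data analysis [23]. Algorithm 1 adapts the partial trace method and its warm start [16, 17, 18]. Reading only part of the trace appears for order three in [15]. That precise gradients can reveal samples is known from [5], and [19] recovers them by tensor decomposition. Theorem 3 does this at nearly the least possible cost.

## 3 Setting

### 3.1 Data and link function

Fix $k\ge3$ and $\varsigma>0$. Let $w^\star$ be uniform on $S^{d-1}$, and draw $n$ independent samples
$$x_i\sim N(0,I_d),\qquad y_i=\sigma(w^\star\cdot x_i)+z_i,\qquad z_i\sim N(0,\varsigma^2).$$
We write $He_j$ for the monic Hermite polynomials and $\mathbf{He}_j$ for the Hermite tensors.

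**Assumption 1.** The link $\sigma$ is bounded and Lipschitz. For $s\sim N(0,1)$,
$$\mathbb E[He_j(s)\mid\sigma(s)]=0\quad(1\le j<k),\qquad c_k:=\mathbb E[\sigma(s)He_k(s)]\ne0.$$

Thus the information and generative exponents both equal $k$. An example with $k=4$ is $s^2e^{-s^2}$. For every $k$, [3] constructs a bounded, smooth, Lipschitz link with generative exponent $k$. By the Weierstrass theorem, some integer power of that link satisfies Assumption 1.

An algorithm *learns* if it outputs a unit vector with $|\hat w\cdot w^\star|\ge1-o(1)$ with probability $1-o(1)$.

### 3.2 Exact correlational queries

Fix a degree $p$. The samples are split in advance into $n/B$ batches of size $B$. A query is a batch $S$ and a polynomial $f$ of degree at most $p$. Its answer is the real number
$$\Gamma_S(f)=\sum_{i\in S}y_if(x_i).$$
Algorithms may be adaptive and randomized, with unlimited time and memory. The *transcript* consists of the random seed and the answers.

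**Definition 1 (Size).** For a set $F$ of polynomials, let $\partial F$ be the span of the partial derivatives, of all orders $\ge0$, of the homogeneous components of members of $F$. An algorithm has *size* $m$ if, whatever answers it receives, the set $F$ of its queries to any one batch has $\dim\partial F\le m$.

**Example 1.** The quantity $\dim\partial F$ is subadditive under unions.

- Evaluating the correlation loss $1-y\phi(v\cdot x)$ of a polynomial neuron costs at most $p+1$.
- Evaluating it together with its gradient in $v$ costs at most $pd+1$, since all derivatives lie in the span of $1$ and the $(v\cdot x)^jx_l$ with $j<p$. We call this a *gradient query*.
- Taking $Q$ gradients of the correlation loss of a two-layer polynomial network of width $W$ costs $O(WQd)$.

### 3.3 Algorithm: smoothing along a subspace

Fix a budget $Q\ge1$. For $h\ge1$, let $P_h$ be the projection onto the first $D_h=\min(d,\lfloor Q^{1/h}\rfloor)$ coordinates. Put $A_h=D_h^{-h/2}P_h^{\otimes h}$ and $A_0=1$. Contraction with $A_h$ is a partial trace over these coordinates only.

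> **Algorithm 1.** Let $h=\lfloor k/2\rfloor-1$ and $J=\lceil\log_2d\rceil$.
> 1. Merge the batches into $J+1$ equal groups of $N$ samples, discarding any remainder. Let $T_t$ be the average of $y_i\mathbf{He}_k(x_i)$ over group $t=0,\dots,J$.
> 2. For even $k$ set $u_0=e_1$. For odd $k$ let $u_0$ be the unit vector along $T_0[A_{h+1}]$.
> 3. For $t=1,\dots,J$, let $u_t$ be the unit vector along $T_t[A_h\otimes u_{t-1}^{\otimes(k-1-2h)}]$. Return $u_J$.

## 4 Main Results

Constants may depend on $\sigma,\varsigma,k,p$, and $d$ is sufficiently large. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$.

**Theorem 1 (Lower bound).** There is a constant $C$ such that, for every algorithm of size $m\le B/\log^Cd$, the joint law of $w^\star$ and the transcript is within total variation distance
$$\log^Cd\cdot\sqrt{nm/d^k}+d^{-\omega(1)}$$
of a law under which $w^\star$ is uniform and independent of the transcript. In particular, achieving $|\hat w\cdot w^\star|\ge d^{-1/2}\log d$ with constant probability requires $m=\tilde\Omega(\min(B,d^k/n))$.

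The next two theorems address the two terms of the minimum.

**Theorem 2 (Smoothing).** Let $Q_-=\min(Q,d^{\lfloor k/2\rfloor-1})$ and $Q_+=\min(Q,d^{\lceil k/2\rceil-1})$. Suppose there are at least $2\log_2d$ batches and, for a large constant $C$,
$$n\ge\log^Cd\cdot\frac{d^{k-1}}{\sqrt{Q_-Q_+}}.$$
Then Algorithm 1 learns in polynomial time. It makes $O(Q)$ gradient queries with $\phi=He_k$ to each batch, so it has size $O(Qd)$.

**Theorem 3 (Memorizing).** For every $\epsilon\in(0,1]$ there is a degree $p=p(k,\epsilon)$ with the following property. If $d^2\le B\le d^k$, some algorithm of size $d^\epsilon B$ learns from a single batch.

The algorithm in Theorem 3 is not computationally efficient.

**Corollary 1.** Let $d^2\le B\le n/(2\log_2d)$, $n\le d^{k-1}$ and $p\ge p(k,\epsilon)$. Up to a factor $\tilde O(d^\epsilon)$, the least size of an algorithm that learns is
$$\min(B,\ d^k/n),$$
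unless $k$ is odd and $d^k/B<n<d^{(k+1)/2}\log^Cd$. In that window the same holds up to a factor $\tilde O(d^{1/3+\epsilon})$.

*Proof.* Theorem 1 gives the lower bound. If $nB\le d^k$ or $n\le d^{k/2}\log^Cd$, use Theorem 3. If $n\ge d^{\lceil k/2\rceil}\log^Cd$, use Theorem 2 with $Q=d^{k-1}\log^Cd/n$. In the remaining case $k$ is odd, and Theorem 2 applies with $Q=d^{(3k-1)/2}\log^{2C}d/n^2$. The better of the two algorithms then loses at most $\tilde O(d^\epsilon)\min(n^2/d^k,\ d^{(k+1)/2}/n)\le\tilde O(d^{1/3+\epsilon})$. ∎

Taking $B=n$ in Theorem 1 and using Example 1 gives the following.

**Corollary 2.** Let $n\ge d^{k/2}$. Any method that learns from $Q$ exact full-batch gradients of the correlation loss of a two-layer polynomial network of width $W$ satisfies $nWQ=\tilde\Omega(d^{k-1})$.

The loss in [1] uses $\sigma$ itself as the activation. The lower bound extends to this loss, for smooth $\sigma$, if the answers carry random noise at any fixed fraction of the sampling error.

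**Theorem 4 (General losses).** Fix $\tau>0$ and a loss $\ell(u,y)$ whose $u$-derivatives of orders $0,\dots,k+1$ are continuous and polynomially bounded in $(u,y)$. Suppose a query $(S,v)$ with $v\in S^{d-1}$ returns
$$\frac1B\sum_{i\in S}\big(\ell(v\cdot x_i,y_i),\ \partial_u\ell(v\cdot x_i,y_i)\,x_i\big)+N\big(0,\tfrac{\tau^2}BI_{d+1}\big),$$
with fresh noise each time. If each batch is queried at most $Q$ times, Theorem 1 holds with $m=Qd$ and with $C$ depending also on $\ell$ and $\tau$.

## 5 Proof Sketch

We compare the true, or *planted*, data with *null* data, in which $x$ and $y$ have the same marginals but are independent.

### 5.1 Replacing One Sample

Write one input as $x^\perp+sw^\star$. Given $x^\perp$ and $y$, the planted and null laws of $s$ share $k-1$ moments. The label noise of the other $B-1$ samples hides this sample: after an adaptive orthogonalization, the answers take the form
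$$a_t=y\,f_t(x^\perp+sw^\star)+\xi_t,\qquad \xi_t\sim N(0,1).$$
The total squared shift is about $m/B$. This step needs the batch to see every direction in the span of the queries, which holds when $m\ll B$ even though the queries depend on the batch.

### 5.2 How the Size Limits the Signal

In a random direction $w$, a neuron has $j$th derivative of order $d^{-j/2}$. Smoothing produces polynomials in $\|x\|^2$, whose derivatives can be much larger. We show that such polynomials are rare in any space closed under differentiation: on average over an orthonormal basis, the order is still $d^{-j/2}$.

The shift therefore stays small on the whole complex disc $|s|\le\sqrt d$. Cauchy's estimate then bounds the effect of one replacement by $\sqrt{m/B}\,d^{-k/2}$ in Hellinger distance. Distances add within a batch, and squared distances add across batches. The total squared distance is about
$$\frac nB\Big(B\sqrt{m/B}\;d^{-k/2}\Big)^2=\frac{nm}{d^k}.$$

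### 5.3 What Happens When $m$ Exceeds $B$

With size slightly above $B$, the moments of a few coordinates determine those coordinates for every sample. A neuron of high degree pointed at one of these short vectors responds to essentially one sample. Its gradient returns the whole of that sample.

## 6 Discussion

### 6.1 Tensor PCA

The paper [1] relates the empirical Hermite tensor to tensor PCA and notes that the relation is heuristic. Corollary 1 shows where the two problems differ. In Gaussian tensor PCA a learner can simulate a smaller $n$ by adding noise, so the cost never increases with $n$. For single index models with $B=\tilde\Theta(n)$, it increases throughout $d^2\le n\le d^{k/2}$, because a larger batch hides its samples better.

### 6.2 Empirical Risk Minimization and Minibatch SGD

It has been conjectured that gradient descent on the empirical loss [25], or tuned minibatch SGD [1], learns from about $d^{k/2}$ samples. In the settings of Corollary 2 and Theorem 4, a full-batch method can do so only with $\tilde\Omega(d^{k/2-1})$ gradient queries. This allows momentum, injected noise, weight perturbation and iterate averaging. For even $k$, Algorithm 1 attains this count using $O(\log d)$ batches.

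We do not settle these conjectures, which place no such limit on time. Nor can a query bound of this kind apply to $B=1$, where $d+1$ queries reveal a sample. Overlapping batches, noiseless labels in Theorem 1, and the window for odd $k$ remain open.

## Appendix A: Background and Notation

"With high probability" (w.h.p.) means with probability $1-d^{-\omega(1)}$. We write $\gamma=N(0,1)$, $\partial_w=w\cdot\nabla$, and $A[A']$ for tensor contraction. The norm $\|f\|$ of a polynomial is its norm in $L^2(N(0,I_d))$, and tensors carry the Frobenius norm. An orthonormal basis of a space $U$ is denoted $\mathcal B(U)$.

Gaussian hypercontractivity states that $\|f\|_{L^t}\le(t-1)^{\deg(f)/2}\|f\|$ for $t\ge2$. It implies that a nonnegative polynomial $F$ of bounded degree in Gaussian variables is $\tilde O(\mathbb EF)$ w.h.p.

The Hellinger metric is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Its square is jointly convex and obeys data processing. Also $\mathrm{TV}\le H$ and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

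## Appendix B: Proof of Theorem 1

We may assume $n\le d^k$, and by convexity we may fix the seed. By linearity we may assume that the queries to each batch are linearly independent, so there are at most $m$ of them. Every sample, planted or null, has $y_l=\bar y_l+z_l$, where $|\bar y_l|\le\|\sigma\|_\infty$ and $z_l$ is independent of $(x_l,\bar y_l)$.

### B.1 Derivatives in a Random Direction

For a space $U$ of polynomials, define
$$G_w(U)=\sum_{j=0}^pd^j\sum_{\varphi\in\mathcal B(U)}\|\partial_w^j\varphi\|^2.$$
This is a sum of squared Hilbert–Schmidt norms, so it is independent of the basis and increasing in $U$.

**Lemma 1.** If $\dim\partial U\le m$ and $w$ is uniform on $S^{d-1}$, then $G_w(U)=\tilde O(m)$ w.h.p.

*Proof.* It suffices to treat $V=\partial U$. Write $w=g/\|g\|$ with $g\sim N(0,I_d)$. Since $\|g\|^2\ge d/2$ w.h.p., hypercontractivity reduces the claim to
$$\mathbb E_g\sum_{\varphi\in\mathcal B(V)}\|\partial_g^j\varphi\|^2\lesssim m\qquad(0\le j\le p).\tag{1}$$

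Let $V_r$ be the space of symmetric $r$-tensors $A$ with $\langle A,x^{\otimes r}\rangle\in V$. Then $\sum_r\dim V_r=\dim V$, and contraction with a vector maps $V_r$ into $V_{r-1}$. For $A\in V_r$, the polynomial $\langle A,\mathbf{He}_r(x)\rangle=e^{-\Delta/2}\langle A,x^{\otimes r}\rangle$ lies in $V$. Hence the polynomials $\langle A,\mathbf{He}_r\rangle/\sqrt{r!}$ with $A\in\mathcal B(V_r)$ form an orthonormal basis of $V$.

For $j\le r$ we have $\partial_g^j\langle A,\mathbf{He}_r\rangle=\frac{r!}{(r-j)!}\langle A[g^{\otimes j}],\mathbf{He}_{r-j}\rangle$. Expanding $g^{\otimes j}$ in Hermite tensors gives
$$\mathbb E\|A[g^{\otimes j}]\|^2\lesssim\sum_{2i\le j}\|A[I^{\otimes i}]\|^2.$$
So (1) follows once we show
$$\sum_{A\in\mathcal B(V_r)}\|A[I^{\otimes i}]\|^2\le\dim V_{r-i}\qquad(2i\le r).\tag{2}$$

Let $e_K$, for $K\in[d]^i$, be the standard basis of $(\mathbb R^d)^{\otimes i}$. Each $A\in V_r$ equals $\sum_KA[e_K]\otimes e_K$, so $V_r\subset V_{r-i}\otimes(\mathbb R^d)^{\otimes i}$. On the larger space define a linear map by $\Theta(A'\otimes e_K)=A'[e_K]$. By symmetry, $\Theta A=A[I^{\otimes i}]$ on $V_r$. The left side of (2) is therefore at most
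$$\|\Theta\|_{HS}^2=\sum_{A'\in\mathcal B(V_{r-i})}\sum_K\|A'[e_K]\|^2=\dim V_{r-i}.\qquad∎$$

### B.2 Exact Answers as a Gaussian Channel

Consider a deterministic algorithm querying one batch, and let $I$ be a subset of that batch. Condition on $(x_l,\bar y_l)_{l\in I}$. Suppose that the form
$$\langle f,f'\rangle_I=\varsigma^2\sum_{l\in I}f(x_l)f'(x_l)$$
is positive definite on the span of the answered queries. We will always stop the run before this fails. Gram–Schmidt in this form turns the queries into $f_1,f_2,\dots$. Define the *innovations*
$$a_t=\Gamma(f_t)-\sum_{l\in I}\bar y_lf_t(x_l)=\xi_t+\sum_{l\notin I}y_lf_t(x_l),\qquad\xi_t=\sum_{l\in I}z_lf_t(x_l).\tag{3}$$
The first $t$ innovations and the first $t$ answers determine each other, and $f_t$ is a function of $a_1,\dots,a_{t-1}$.

Condition also on the samples outside $I$. The $\xi_t$ are then projections of the standard Gaussian vector $(z_l/\varsigma)_{l\in I}$ onto orthonormal vectors, each determined by the earlier projections. So they are independent $N(0,1)$ variables. If the run ends before step $m$, we continue with $f_t=0$ and fresh $\xi_t$.

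**Lemma 2.** Consider a batch of $N$ independent samples, each planted or null, with $m\log^3d\le N\le d^k$. W.h.p., the span $U$ of at most $m$ adaptive queries satisfies $\sum_lf(x_l)^2\ge\frac N4\|f\|^2$ for all $f\in U$.

*Proof.* Split the batch into halves $I_1,I_2$. Call a space *$I$-good* if $\sum_{l\in I}f(x_l)^2\ge\frac{|I|}4\|f\|^2$ on it. Let $\mathcal E$ be the event that $\|x_l\|\le2\sqrt d$ for all $l\in I_1$, which holds w.h.p.

First fix a space $U_0$ of dimension at most $m$. A unit $f\in U_0$ has $\mathbb Ef^4\le9^p$. The lower tail bound for sums of nonnegative variables gives
$$\mathbb P\Big[\sum_{l\in I_1}f(x_l)^2\le|I_1|/2\Big]\le\exp\Big(-\frac{|I_1|}{8\cdot9^p}\Big).$$
On $\mathcal E$, every polynomial of degree at most $p$ has $|f(x_l)|\le d^{C_1}\|f\|$ for a constant $C_1$. A union bound over a $d^{-C_1}/5$-net of the unit sphere of $U_0$ yields
$$\mathbb P[\mathcal E\text{ and }U_0\text{ is not }I_1\text{-good}]\le d^{O(m)}e^{-cN}.\tag{4}$$

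Now stop the algorithm at the first query that makes the span fail to be $I_2$-good, and leave that query unanswered. Let $U'$ be the span of all queries made, including that one. Apply (3) with $I=I_2$. Given $(x_l,\bar y_l)_{l\in I_2}$, the space $U'$ is a function of $a\in\mathbb R^m$. Given the samples in $I_1$ as well, $a$ has Lebesgue density at most $1$.

Goodness gives $\|f_t\|\lesssim1$, so w.h.p. $a\in[-d^{C_2},d^{C_2}]^m$ for a constant $C_2$. Integrating (4) over this box shows
$$\mathbb P[U'\text{ is not }I_1\text{-good}]\le(2d^{C_2})^md^{O(m)}e^{-cN}+d^{-\omega(1)}=d^{-\omega(1)}.$$
The same holds with the halves exchanged. If the span in the original run ever fails to be good for one of the halves, then at the first such time one of these two events occurs. ∎

### B.3 Matching Moments Through the Channel

**Lemma 3.** Let $r\ge2$ and $\delta\le1$. For $t\le M$, let $\mu_t(s)$ be a polynomial in $s$ whose real coefficients are functions of $a_1,\dots,a_{t-1}$. Suppose that $\sum_t|\mu_t(s)|^2\le\delta^2$ for all $a$ and all complex $|s|\le r$. For real $s$, let $P_s$ be the law of the sequence $a_t=\mu_t(s)+\xi_t$, with independent $\xi_t\sim\gamma$. If $\nu$ has the same first $k-1$ moments as $\gamma$, then
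$$H^2\Big(\int P_s\,d\nu,\int P_s\,d\gamma\Big)\lesssim\delta^2r^{-2k}\rho^2+\eta,$$
where $\rho=\int|s|^k\,d(\nu+\gamma)$ and $\eta=\int_{|s|>r/2}|s|^k\,d(\nu+\gamma)$.

*Proof.* All norms in this proof are taken under $a\sim N(0,I_M)$. Relative to this law, $P_s$ has density
$$\Lambda_s=\exp\Big(\sum_t\mu_t(s)a_t-\tfrac12\sum_t\mu_t(s)^2\Big),$$
which is entire in $s$. Let $|s|\le r$, and let $X$ be the real or imaginary part of $\sum_t\mu_t(s)a_t$. The exponential martingale gives $\mathbb Ee^{\theta X}\le e^{\theta^2\delta^2/2}$ for real $\theta$. With $|e^u-1|\le|u|e^{|u|}$ and Hölder's inequality, this yields
$$\|\Lambda_s-1\|_4\lesssim\delta,\qquad\|1/\Lambda_s\|_2\lesssim1.\tag{5}$$
Write $\Lambda_s=1+\sum_{j\ge0}\beta_js^j$. Cauchy's formula on $|s|=r$ and Minkowski's inequality give $\|\beta_j\|_4\lesssim\delta r^{-j}$.

Let $Z$ and $Z'$ be the integrals of $\Lambda_s$ over $[-r/2,r/2]$ against $\nu$ and $\gamma$. The polynomial $1+\sum_{j<k}\beta_js^j$ integrates to zero against $\nu-\gamma$ on $\mathbb R$. Its integral over the interval therefore has $L^4$ norm $O(\eta)$. On the interval, the remaining terms have $L^4$ norm $O(\delta r^{-k}|s|^k)$. Hence
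$$\|Z-Z'\|_4\lesssim\delta r^{-k}\rho+\eta.$$
The interval has $\gamma$-measure at least $1/2$, so Jensen's inequality and (5) give $\|1/Z'\|_2\lesssim1$. Thus
$$\mathbb E(\sqrt Z-\sqrt{Z'})^2\le\mathbb E\frac{(Z-Z')^2}{Z'}\lesssim\delta^2r^{-2k}\rho^2+\eta^2.$$
The parts of the two mixtures with $|s|>r/2$ have total mass at most $\eta$. They add at most $\eta$ to $H^2$, because $(\sqrt u-\sqrt v)^2$ is subadditive in $(u,v)$. Finally, we may assume $\eta\le1$, since $H^2\le2$. ∎

### B.4 One Batch

**Lemma 4.** Fix $w^\star=w$. Suppose a deterministic algorithm makes at most $m\le B/\log^Cd$ queries to one batch, and their span always satisfies $G_w(U)=\tilde O(m)$. Then, for $C$ large enough, its planted and null transcripts satisfy $H^2\le\tilde O(Bm/d^k)+d^{-\omega(1)}$.

*Proof.* Change the samples from null to planted one at a time. By the triangle inequality, it suffices to show that changing sample $i$ moves the transcript law by at most
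$$\tilde O\big(\sqrt{m/B}\;d^{-k/2}\big)+d^{-\omega(1)}\tag{6}$$
in Hellinger distance.

Write $x_i=x^\perp+sw$ with $x^\perp\perp w$, and let $\mathcal G=\big((x_l,\bar y_l)_{l\ne i},x^\perp,y_i\big)$. The law of $\mathcal G$ is the same in the two experiments. Given $\mathcal G$, the variable $s$ has law $\gamma$ in the null case. In the planted case it has its conditional law $\nu_{y_i}$ given the label. By Assumption 1, these laws almost surely share $k-1$ moments.

*A stopping rule.* Define
$$\Phi(U)=\sum_{j=0}^pd^j\sum_{\varphi\in\mathcal B(U)}\big(\partial_w^j\varphi(x^\perp)\big)^2,$$
and let $L$ be a large power of $\log d$. Abort the run just before any query whose inclusion would make the span $U$ violate one of these conditions:

- (a) $\sum_{l\ne i}f(x_l)^2\ge\frac{B-1}4\|f\|^2$ for all $f\in U$;
- (b) $y_i^2\,\Phi(U)\le Lm$.

Both conditions pass to subspaces, and neither involves $s$.

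*Comparing the stopped runs.* Apply (3) with $I=\{l:l\ne i\}$. Given $\mathcal G$ and $s$, the innovations have the law $P_s$ of Lemma 3 with $\mu_t(s)=y_if_t(x^\perp+sw)$. Let $U$ be the span of the answered queries. For any real linear functional $\lambda$ on $U$, condition (a) gives
$$\sum_t\lambda(f_t)^2=\sup_{f\in U,\ \langle f,f\rangle_I\le1}\lambda(f)^2\lesssim\frac1B\sum_{\varphi\in\mathcal B(U)}\lambda(\varphi)^2.$$
Apply this to the real and imaginary parts of evaluation at $x^\perp+sw$. For complex $|s|\le\sqrt d$, Taylor's formula and (b) give
$$\sum_t|\mu_t(s)|^2\lesssim\frac{y_i^2}B\Big(\sum_{j\le p}\frac{|s|^j}{j!}\,d^{-j/2}\sqrt{\Phi(U)}\Big)^2\lesssim\frac{Lm}B.$$
So Lemma 3 applies with $r=\sqrt d$ and $\delta^2=O(Lm/B)\le1$. The average of $\nu_{y_i}$ is $\gamma$, so $\mathbb E\rho^2\lesssim1$ and $\mathbb E\eta=d^{-\omega(1)}$. Averaging over $\mathcal G$ proves (6) for the stopped transcripts.

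*Aborting is rare.* Consider a reference run in which sample $i$ is left out of the answers, so that $a\sim N(0,I_m)$. Without the stopping rule, its final span $U$ satisfies (a) w.h.p. by Lemma 2. This span is also independent of $(x^\perp,y_i)$.

A univariate polynomial $g$ of degree at most $p$ has $g(0)^2\lesssim\int g^2\,d\gamma$. Therefore $\mathbb E[\Phi(U)\mid U]\lesssim G_w(U)=\tilde O(m)$, and (b) holds w.h.p. by hypercontractivity. So the reference run aborts with probability $d^{-\omega(1)}$.

By (5), $\|\Lambda_s\|_2\lesssim1$ for $|s|\le\sqrt d$. In both actual experiments $|s|\le\sqrt d$ w.h.p. By Cauchy–Schwarz, they too abort with probability $d^{-\omega(1)}$. Since $H^2\le2\,\mathrm{TV}$, this proves (6). ∎

### B.5 Combining the Batches

Fix $w^\star=w$. Let $\Pi_A$ be the transcript law when exactly the batches in the set $A$ are planted. The next lemma is Jayram's inequality [21]. We include a proof that covers real-valued answers.

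**Lemma 5.** $H^2(\Pi_\emptyset,\Pi_{\rm all})\le4\sum_bH^2(\Pi_\emptyset,\Pi_{\{b\}})$.

*Proof.* Each answer is a function of the past transcript and one batch. By induction, the batches are conditionally independent given the transcript. The planted law of batch $b$ has a density with respect to its null law. Let $L_b$ be the null conditional expectation of this density given the transcript. Then $d\Pi_A/d\Pi_\emptyset=\prod_{b\in A}L_b$.

The functions $\psi_A=\prod_{b\in A}\sqrt{L_b}$ are unit vectors in $L^2(\Pi_\emptyset)$, and $H(\Pi_\emptyset,\Pi_A)=\|\psi_A-1\|$. For disjoint $A,A'$, expanding the squares gives $\|\psi_A-\psi_{A'}\|=\|\psi_{A\cup A'}-1\|$.

For disjoint sets $A_1,\dots,A_M$ with $M$ even,
$$\sum_{i<j}\|\psi_{A_i}-\psi_{A_j}\|^2\le M\sum_i\|\psi_{A_i}-1\|^2.$$
A random perfect matching contains each pair with probability $1/(M-1)$. So the sets can be merged in pairs while $\sum_i\|\psi_{A_i}-1\|^2$ grows by a factor of at most $M/(M-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

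*Proof of Theorem 1.* For each $w$, let $\mathcal A_w$ follow the given algorithm, except that it halts before any query that would make $G_w$ of some batch's span exceed the bound in Lemma 1. Conditioning on the other batches and applying Lemma 4 bounds each term in Lemma 5. Hence the planted and null transcripts of $\mathcal A_w$ are within total variation distance
$$\Delta_0=\tilde O\big(\sqrt{nm/d^k}\big)+d^{-\omega(1)}.$$

On null data, the original run is independent of $w^\star$. By Lemma 1 and a union bound over batches, $\mathcal A_{w^\star}$ then halts early with probability $d^{-\omega(1)}$. So any event $\mathcal E$ determined by $w^\star$ and the original transcript satisfies
$$\mathbb P_{\rm null}[\mathcal E]\le\mathbb P_{\rm null}[\mathcal E,\text{ no early halt}]+d^{-\omega(1)}\le\mathbb P_{\rm planted}[\mathcal E]+\Delta_0+d^{-\omega(1)}.$$
This is the total variation bound. The last claim follows because an output independent of $w^\star$ has $|\hat w\cdot w^\star|<d^{-1/2}\log d$ w.h.p. ∎

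## Appendix C: Proof of Theorem 2

*Queries.* For a unit vector $v$,
$$\mathbf{He}_k(x)[v^{\otimes(k-1)}]=He_{k-1}(v\cdot x)(I-vv^T)x+He_k(v\cdot x)v.$$
So one gradient query to each batch in group $t$ gives $T_t[v^{\otimes(k-1)}]$. By homogeneity and polarization, $2^{k-1}$ such queries give $T_t[v_1\otimes\dots\otimes v_{k-1}]$. Each contraction in Algorithm 1 is a sum of at most $Q$ terms of this form.

*One step.* Each group has $N\gtrsim n/\log d$ samples. Let $A$ be a $(k-1)$-tensor of unit norm, chosen before group $t$ is used. Then $g=T_t[A]$ has mean $c_k\langle A,(w^\star)^{\otimes(k-1)}\rangle w^\star$.

For a unit vector $v$, hypercontractivity bounds the $L^r$ norm of $y\langle\mathbf{He}_k(x),A\otimes v\rangle$ by $O(r^{(k+1)/2})$. Apply the Marcinkiewicz–Zygmund inequality with $r=\log^2d$. It shows that w.h.p. $|v\cdot(g-\mathbb Eg)|\le L/\sqrt N$ for all $v\in\{w^\star,e_1,\dots,e_d\}$, where $L=\tilde O(1)$. Therefore
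$$\frac{|g\cdot w^\star|}{\|g\|}\ge\frac{\kappa-d^{-1/2}}{\kappa+1},\qquad\kappa=\frac{|c_k\langle A,(w^\star)^{\otimes(k-1)}\rangle|}L\sqrt{\frac Nd}.\tag{7}$$
If $\kappa\ge2d^{-1/2}$, this lower bound is at least $\min(\kappa,1)/4$.

*Initialization.* Write $\alpha_t=|u_t\cdot w^\star|$ and $q=k-1-2h\in\{1,2\}$. For each fixed $j\ge1$, with probability $1-o(1)$ we have $\|P_jw^\star\|^2\ge D_j/(d\log d)$. Hence
$$\langle A_j,(w^\star)^{\otimes2j}\rangle^2=\tilde\Omega\big(\min(Q,d^j)\,d^{-2j}\big),$$
which also holds for $j=0$. Step $t\ge1$ therefore has $\kappa\ge K_-\alpha_{t-1}^q$, where $K_-^2=\tilde\Omega(nQ_-/d^{2h+1})$.

For even $k$ we have $q=1$ and $2h+1=k-1$. The hypothesis on $n$ gives $K_-\ge\log^2d$. With probability $1-o(1)$, $\alpha_0\ge\underline\alpha:=1/(\sqrt d\log d)$.

For odd $k$ we have $q=2$ and $2h+1=k-2$. The initial step has $\kappa\ge K_+$, where $K_+^2=\tilde\Omega(nQ_+/d^k)$. The hypothesis on $n$, together with $Q_-\le Q_+\le dQ_-$, gives
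$$K_+\ge2d^{-1/2},\qquad K_-K_+\ge4\log^2d,\qquad K_-\ge4\log^2d.$$
By (7), $\alpha_0\ge\underline\alpha:=\min(K_+,1)/4$.

*Iteration.* In both cases $1/(\sqrt d\log d)\le\underline\alpha\le1/4$ and $K_-\underline\alpha^{\,q-1}\ge\log^2d$. If $\alpha_{t-1}\ge\underline\alpha$, then $\kappa\ge\alpha_{t-1}\log^2d\ge2d^{-1/2}$, and so $\alpha_t\ge\min(2\alpha_{t-1},1/4)$. It follows that $\alpha_{J-1}\ge1/4$. In the last step $\kappa\ge\frac14\log^2d$, and (7) gives $\alpha_J=1-o(1)$. ∎

## Appendix D: Proof of Theorem 3

We use the following case of [24, Theorem 1.1]. Let $p_0\ge7$ and $(D+1)B<\binom{D+p_0}{p_0}$. Then a general symmetric tensor of order $p_0$ and rank $B$ over $\mathbb C^{D+1}$ has a unique decomposition into $B$ symmetric rank-one terms, up to their order. Here "general" means outside a proper algebraic subset.

*Step 1: recover a few coordinates of every sample.* Set $p_0=\lceil2k/\epsilon\rceil+1\ge7$. Let $D$ be the least positive integer satisfying the inequality above. Then $D\asymp B^{1/(p_0-1)}$, so $d^{\Omega(1)}\le D\lesssim d^{\epsilon/2}$.

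Query all monomials of degree at most $p_0$ in the first $D$ coordinates. This costs $\binom{D+p_0}{p_0}\lesssim DB$. If $u_i$ denotes the first $D$ coordinates of $x_i$, the answers are the entries of
$$\sum_{i=1}^By_i\,(1,u_i)^{\otimes p_0}.$$
Tensors of this form are Zariski dense among those of rank $B$, and $(y_i,u_i)_{i\le B}$ has a Lebesgue density. So the decomposition is almost surely unique, and it determines the set of pairs $(y_i,u_i)$. If it is not unique, the algorithm halts.

*Step 2: extract whole samples.* Choose $N=\lceil d\log^2d\rceil$ of the pairs uniformly without replacement. The corresponding samples are i.i.d. For each chosen $i$, regard $u_i$ as a vector in $\mathbb R^d$ and query the $d$ coordinates of
$$\hat x_i=\frac{\Gamma\big((u_i\cdot x)^{p-1}x\big)}{y_i\|u_i\|^{2(p-1)}}=x_i+\sum_{l\ne i}\frac{y_l}{y_i}\Big(\frac{u_i\cdot u_l}{\|u_i\|^2}\Big)^{p-1}x_l.$$
W.h.p., for all $i\ne l$ we have $\|u_i\|^2\ge D/2$, $|u_i\cdot u_l|\le\sqrt D\log d$, $|y_l|\le\log d$ and $\|x_l\|\le2\sqrt d$. The labels have bounded density, so with probability $1-o(1)$ every chosen label has $|y_i|\ge d^{-2}$. Then
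$$\|\hat x_i-x_i\|\le2Bd^{5/2}\log d\,\Big(\frac{2\log d}{\sqrt D}\Big)^{p-1}\le\frac1d$$
for a large enough constant $p\ge p_0$. This step costs at most $N(pd+1)=\tilde O(d^2)$. The total size is at most $d^\epsilon B$.

*Step 3: search.* Maximize $\frac1N\sum_iy_i\sigma(v\cdot\hat x_i)$ over a $1/d$-net of the sphere with at most $(3d)^d$ points. Since $\sigma$ is Lipschitz, replacing $\hat x_i$ by $x_i$ changes the objective by $o(1)$. Sub-Gaussian concentration and a union bound then put the objective uniformly within $o(1)$ of
$$\mathbb E[y\,\sigma(v\cdot x)]=\sum_{j\ge0}\frac{c_j^2}{j!}(v\cdot w^\star)^j\le\mathbb E[\sigma^2]-\frac{c_k^2}{k!}\big(1-|v\cdot w^\star|^k\big),$$
where $c_j=\mathbb E[\sigma(s)He_j(s)]$. The net point nearest to $w^\star$ achieves $\mathbb E[\sigma^2]-o(1)$. So the maximizer has $|v\cdot w^\star|=1-o(1)$. ∎

## Appendix E: Proof of Theorem 4

Set $r=\sqrt d/\log d$, and let $\mathcal A_w$ halt before any query with $|v\cdot w|>1/r$. On null data and for uniform $w$, this happens with probability $d^{-\omega(1)}$. Lemma 5 still applies if we count the oracle noise as part of its batch. It therefore suffices to prove (6) for $\mathcal A_w$, with $m=Qd$.

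Condition on all other samples and on $(x^\perp,y_i)$. Abort before a query $v$ if $|y_i|>\log d$, $\|x^\perp\|>2\sqrt d$ or $|v\cdot x^\perp|>\log d$. After we subtract the other samples' contribution and rescale, answer $t$ has conditional law $N(\mu_t(s),I_{d+1})$, where
$$\mu_t(s)=\frac1{\tau\sqrt B}\big(\ell(v_t\cdot x,y_i),\ \partial_u\ell(v_t\cdot x,y_i)\,x\big),\qquad x=x^\perp+sw.$$
We set $\mu_t=0$ after the run ends.

Write $\alpha=v_t\cdot w$. Then $\partial_s^j\ell=\alpha^j\partial_u^j\ell$ and
$$\partial_s^j(\partial_u\ell\cdot x)=\alpha^j\,\partial_u^{j+1}\ell\cdot x+j\alpha^{j-1}\,\partial_u^j\ell\cdot w.$$
Since $|\alpha|\le1/r$ and $r\le\sqrt d$, for real $s$ and $0\le j\le k$ we get
$$\sum_t\|\partial_s^j\mu_t(s)\|^2\le\tilde O(Qd/B)\,r^{-2j}(1+|s|)^{O(1)}.\tag{8}$$

Let $\tilde\mu_t$ be the Taylor polynomial of $\mu_t$ at $0$ of degree $k-1$. Let $P_s$ and $\tilde P_s$ be the laws generated by $\mu$ and $\tilde\mu$. Treat each coordinate as a separate step. By (8), Lemma 3 applies to $\tilde P_s$ with $\delta^2=\tilde O(Qd/B)\le1$. The chain rule for relative entropy and Taylor's theorem give
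$$H^2(P_s,\tilde P_s)\le\tfrac12\,\mathbb E\sum_t\|\mu_t(s)-\tilde\mu_t(s)\|^2\le\tilde O(Qd/B)\,r^{-2k}(1+|s|)^{O(1)}.$$
In both experiments $s$ has marginal law $\gamma$. Convexity and the triangle inequality now give (6) for the stopped runs.

If sample $i$ is left out of the answers, the queries are independent of $(x^\perp,y_i)$, so the run aborts with probability $d^{-\omega(1)}$. For $|s|\le\log d$ and $C$ large, (8) gives $\sum_t\|\mu_t(s)\|^2\le1$. The density of $P_s$ relative to that reference run then has bounded second moment. By Cauchy–Schwarz, both actual experiments abort with probability $d^{-\omega(1)}$. This proves (6), and the rest of the proof of Theorem 1 applies unchanged. ∎
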